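\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Quantum Martingale Estimation and a Regret Hierarchy for\\ Infinite Horizon Average-Reward Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known polylogarithmic regret bounds for quantum Reinforcement Learning rely on querying the same oracle many times. We study an agent that follows one trajectory through a large state space and may query only the oracle of its current state-action pair, $m$ times per round. We first determine the quantum counterpart of the Azuma--Hoeffding rate: the optimal error for estimating a sum of $T$ bounded conditional means is $\Theta(T^{1/(m+1)}/m)$, for all $m$ and $T$. We then study average-reward regret against a finite set of policies with bounded bias span. With deterministic transitions and random rewards, the minimax regret is $\tilde\Theta(T^{1/2})$, $\tilde\Theta(T^{1/4})$ and $\tilde\Theta(T^{1/6})$ for $m=1,2,3$, and its exponent lies between $1/(2m)$ and $1/(m+1)$ for every $m$.\footnote{A tilde hides powers of $\log T$.} Polylogarithmic regret is possible if and only if $m=\Omega(\log T/\log\log T)$. The lower bounds allow unlimited quantum memory.
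\end{abstract}

\section{Introduction}

Quantum mean estimation reduces the error of $n$ experiments from $1/\sqrt n$ to $1/n$ \citep{bhmt,montanaro}. This has led to regret bounds that are polylogarithmic in the number of rounds $T$ for bandits \citep{wan}, for episodic Reinforcement Learning (RL) \citep{zhong}, and for infinite horizon average-reward Markov Decision Processes (MDPs) \citep{ganguly}. The corresponding classical regret is of order $\sqrt T$.

The two kinds of estimator differ in another way. Quantum mean estimation calls one fixed oracle many times. A classical learner can take one sample from each of $T$ different, adaptively chosen distributions, and martingale concentration still gives the sum of their means to within $\mathcal O(\sqrt T)$. This is why classical RL works on trajectories that never revisit a state. Both \citet{zhong} and \citet{ganguly} point out that martingale concentration has no quantum counterpart, and design their algorithms to avoid it.

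We ask what that counterpart is, and how much of the speedup in regret survives when states need not repeat. We follow the interaction pattern of \citet{ganguly}, in which a classical trajectory is accompanied by quantum access at the current state-action pair. The agent has $m$ queries in each round and cannot postpone them. It turns out that $m$ controls the \emph{exponent} of $T$, whereas $m$ classical samples per round only reduce the error $\sqrt T$ to $\sqrt{T/m}$.

Our contributions are as follows.
\begin{enumerate}
\item \textbf{The quantum martingale rate.} The optimal error for the sum of $T$ arbitrary bounded means is $\Theta(T^{1/(m+1)}/m)$, with universal constants (Theorem~\ref{thm:est}). The estimator carries $\mathcal O(\log(2mT))$ qubits between rounds.

\item \textbf{Improved regret without revisiting states.} Against $K$ candidate policies of bias span at most $H$, we obtain regret $\tilde{\mathcal O}(HK^{1-\alpha_m}T^{\alpha_m}+\nu\sqrt{KT})$, independently of the numbers of states and actions (Theorem~\ref{thm:upper}). Here $\alpha_m\le 1/(m+1)$, $\alpha_2=1/4$ and $\alpha_3=1/6$. The parameter $\nu$ measures the transition noise in the unknown part of the bias, and is zero for deterministic transitions.

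\item \textbf{No constant number of queries gives polylogarithmic regret.} Every agent has worst-case regret $\tilde\Omega(T^{1/(2m)}/m)$, even with deterministic transitions, $H=1$, and two candidates of which one is optimal (Theorem~\ref{thm:lower}). This is tight for $m\le3$. It also shows that order $\log T/\log\log T$ queries per round are necessary and sufficient for polylogarithmic regret when $\nu=0$. A term $\nu\sqrt T$ is unavoidable for every $m$.
\end{enumerate}
For $m\ge4$ we determine the regret exponent only within a factor of two.

\section{Related Work and Preliminaries}

\textbf{Infinite Horizon Reinforcement Learning:} Tabular regret bounds grow with the number of states \citep{jaksch}, and are vacuous when there are as many states as rounds. \citet{azar} avoid this dependence by competing with a given finite set of policies, and obtain regret of order $\sqrt T$. We use their benchmark, together with successive elimination \citep{evendar}.

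\medskip\noindent\textbf{Quantum Mean Estimation:} The closest work is that of \citet{hu}, who allow $m$ queries to each of a sequence of oracles whose means are all close to one value. They obtain a nearly quadratic speedup for accuracy $\epsilon$ when $m=\Omega(\log(1/\epsilon))$. They also prove a lower bound for $m=1$ under a restriction on the workspace, and show that $\Omega(1/(\epsilon m^2))$ oracles are needed for small $\epsilon$. For arbitrary means, the conversion of probability oracles into phase oracles by \citet{gaw} yields constant error for the sum when $m$ is of order $\log T$. Theorem~\ref{thm:est} gives the whole trade-off for arbitrary means, with a matching lower bound.

Our circuits use the degree-reduction argument of quantum signal processing \citep{lowchuang,laneve}, and our lower bounds start from the polynomial method \citep{beals}. Weighing signal against lost coherence is a familiar theme in noisy metrology \citep{zhou}. We use the same oracles as \citet{hu}.

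\begin{definition}[Quantum Oracle]\label{def:oracle}
An oracle for a distribution $P$ on a finite set $\Omega$ is a unitary $U$ with
\[
U\ket0=\sum_{\omega\in\Omega}\sqrt{P(\omega)}\,\ket\omega\ket{\gamma_\omega},
\]
where the $\ket{\gamma_\omega}$ are unknown unit vectors. A \emph{query} applies $I$, $U$ or $U^\dagger$, as selected by a control register. Algorithms must work for every oracle of $P$.
\end{definition}

\begin{definition}[Stream Estimation]\label{def:stream}
In round $t=1,\dots,T$, an estimator is told a function $X_t:\Omega\to[-1,1]$ and may make $m$ queries to an oracle for an unknown distribution $P_t$. It has no other access to $P_t$, but may keep quantum memory between rounds. It outputs an estimate $\hat M$ of
\[
M=\sum_{t=1}^T\mu_t,\qquad \mu_t=\E_{\omega\sim P_t}X_t(\omega).
\]
\end{definition}

A guarantee for every fixed stream extends, by conditioning, to streams generated by a classical process that does not depend on the estimator. In particular, $(P_t,X_t)$ may depend on earlier draws $\omega_j\sim P_j$. Then $\sum_t(X_t(\omega_t)-\mu_t)$ is a martingale with bounded increments and $M$ is the compensator of $\sum_tX_t(\omega_t)$. We need two known results.

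\begin{lemma}[Matrix Fej\'er--Riesz theorem, \citealp{rosenblum}]\label{lem:fr}
An $N\times N$ trigonometric matrix polynomial of degree at most $m$ that is positive semidefinite for every real $\vartheta$ equals $A(e^{i\vartheta})^\dagger A(e^{i\vartheta})$ for some $N\times N$ matrix polynomial $A$ of degree at most $m$.
\end{lemma}

\begin{lemma}[Phase readout, Theorem 11 of \citealp{bhmt}]\label{lem:pe}
Let $\varphi\in\mathbb R$. Applying the inverse Fourier transform to $N^{-1/2}\sum_{k=0}^{N-1}e^{2\pi ik\varphi/N}\ket k$ and measuring gives an integer within distance $7$ of $\varphi$, modulo $N$, with probability at least $11/12$.
\end{lemma}

\noindent\textbf{Quantum Reinforcement Learning:} The bound of \citet{ganguly} is polylogarithmic in $T$ and polynomial in the numbers of states and actions. \citet{adl} observe that such analyses require coherent sequential queries, which stored output states do not provide, and supply these queries through regret-free offline phases. Our model has no such phase. For bandits with $K$ fixed oracles, \citet{liu} establish the minimax regret $\Theta(K\log(1+T/K))$. Theorem~\ref{thm:lower} shows that this logarithmic rate is lost once the mean rewards contain an unknown state-dependent term, even one with bounded partial sums.

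\section{Problem Formulation}

The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, of arbitrary size. Each pair $(s,a)$ has an unknown, finitely supported distribution $P(\cdot|s,a)$ of outcomes $\omega=(r,s')\in[0,1]\times\mathcal S$, and a fixed oracle $U_{s,a}$ for this distribution.

\medskip\noindent\textbf{Quantum access along the trajectory:} In round $t$, the agent sees $s_t$, plays a classical action $a_t$, and observes $\omega_t=(r_t,s_{t+1})\sim P(\cdot|s_t,a_t)$. It may then make $m\ge1$ queries to $U_{s_t,a_t}$. Unused queries expire, and no other oracle is available in that round. The agent may keep any finite amount of quantum memory and apply arbitrary known operations to it.

\medskip\noindent\textbf{RL regret formulation:} The agent is given $T\ge2$, numbers $H\ge1$ and $\nu\ge0$, and candidate policies $\pi_1,\dots,\pi_K:\mathcal S\to\mathcal A$. Each policy comes with a known guess $\tilde h_k:\mathcal S\to[0,H]$ of its bias. The guess may be identically zero.

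\begin{assumption}[Bounded bias span]\label{as:span}
For each $k$ there are an unknown gain $g_k\in[0,1]$ and an unknown bias $h_k:\mathcal S\to[0,H]$ such that, for all $s$,
\[
g_k+h_k(s)=\E_{(r,s')\sim P(\cdot|s,\pi_k(s))}\big[r+h_k(s')\big].
\]
\end{assumption}

\begin{assumption}[Residual transition noise]\label{as:var}
For all $k$ and $s$, the variance of $(h_k-\tilde h_k)(s')$ under $P(\cdot|s,\pi_k(s))$ is at most $\nu^2$.
\end{assumption}

Assumption~\ref{as:var} always holds with $\nu=H$. It holds with $\nu=0$ if transitions are deterministic, however noisy the rewards are, and also if the guesses are correct. With $g^*=\max_kg_k$, the regret is
\[
\mathcal R_T=Tg^*-\E\Big[\sum_{t=1}^Tr_t\Big].
\]
This is the usual average-reward regret when some candidate is optimal. Throughout, $c$, $C$ and the constants in $\mathcal O(\cdot)$ are positive and universal. In particular, they do not depend on $m$.

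\section{Algorithmic Framework}

Suppose that round $t$ could multiply the basis state $\ket k$ of an $N$-dimensional memory by $e^{i\theta k\mu_t/N}$. The phases would add, and one final measurement would give $M$ to accuracy $\mathcal O(1/\theta)$. This ideal update is $\rho\mapsto G^*(\mu_t)\circ\rho$, where $\circ$ is the entrywise product and
\[
G^*(x)_{kl}=e^{i\theta(k-l)x/N},\qquad 0\le k,l<N.
\]
Lemma~\ref{lem:impl} below shows that $m$ queries implement any such update whose matrix is a polynomial of degree $m$, provided it is positive semidefinite with unit diagonal. We therefore truncate $G^*$ and then restore positivity.

\medskip\noindent\textbf{The stream estimator:} Let $u_a=((k/N)^a)_{0\le k<N}$, with $u_0$ the all-ones vector, and let $c_{ab}=\theta^{a+b}/(a!\,b!)$. Then $G^*(x)=\sum_{a,b\ge0}i^{a-b}x^{a+b}c_{ab}u_au_b^\top$. Let $E(x)$ be the part of this sum with $a+b>m$, and define
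\begin{equation}\label{eq:G}
\begin{gathered}
\eta=\sum_{a+b>m}c_{ab},\qquad
\Xi=\sum_{a+b>m}c_{ab}u_au_a^\top,\qquad
\Delta=\operatorname{diag}(\eta-\Xi_{kk})_k,\\
G(x)=\frac{G^*(x)-E(x)+\Xi+\Delta}{1+\eta}.
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{$\texttt{QStream}(T,m)$}\label{alg:stream}
\begin{algorithmic}[1]
\STATE Set $\theta=(m+1)/(100\,T^{1/(m+1)})$ and $N=\lceil\theta T\rceil+16$.
\STATE Prepare the memory in the state $N^{-1/2}\sum_{k=0}^{N-1}\ket k$.
\FOR{$t=1,\dots,T$}
\STATE Apply $\rho\mapsto G(\mu_t)\circ\rho$ with $m$ queries, using Eq.~\eqref{eq:G} and Lemma~\ref{lem:impl}.
\ENDFOR
\STATE Apply the inverse Fourier transform and measure a residue $j\in(-N/2,N/2]$.
\STATE Output $\hat M=2\pi j/\theta$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Estimating a gain:} While following $\pi_k$, the agent uses the function
\[
X_t(r,s')=\frac{r+\tilde h_k(s')-\tilde h_k(s_t)}{2H}\in[-1,1].
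\]
Put $\gamma=g_k/(2H)$ and $y_t=(h_k-\tilde h_k)(s_t)/(2H)\in[-\frac12,\frac12]$. Assumption~\ref{as:span} gives
\begin{equation}\label{eq:decomp}
\mu_t=\gamma+y_t-y_{t+1}+\zeta_t,
\end{equation}
where $\zeta_t=y_{t+1}-\E[y_{t+1}|s_t,a_t]$ is a martingale difference with conditional variance at most $\nu^2/(4H^2)$. Hence an estimate of $\sum_t\mu_t$ gives an estimate of $g_k$.

For $m=2,3$ the telescoping term in Eq.~\eqref{eq:decomp} allows a better estimator with one memory qubit. Its coupling strength varies at random between long blocks. This cancels the leading nonlinear phase on average, while the terms $y_t$ contribute only at block boundaries. Appendix~C gives the construction. The resulting exponents and confidence widths are
\begin{equation}\label{eq:alpha}
\alpha_m=\min\Big\{\frac1{m+1},\ \frac1{2\min\{m,3\}}\Big\},\qquad
w(n)=C\big(Hn^{\alpha_m}+\nu\sqrt n\big).
\end{equation}

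\begin{algorithm}[ht]
\caption{Quantum Policy Elimination}\label{alg:elim}
\begin{algorithmic}[1]
\STATE Set $\mathcal K=\{1,\dots,K\}$. Stop as soon as $T$ rounds have been played.
\FOR{epoch $e=0,1,2,\dots$}
\STATE For each $k\in\mathcal K$ in turn, obtain $\hat g_k$ from Lemma~\ref{lem:gain} with $n=2^e$.
\STATE Remove from $\mathcal K$ every $k$ with $\hat g_k<\max_{l\in\mathcal K}\hat g_l-2w(2^e)/2^e$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

We begin with what a single round can and cannot do.

\begin{lemma}\label{lem:impl}
Let $G(x)$ be a matrix polynomial of degree at most $m$ that is positive semidefinite with unit diagonal on $[-1,1]$. Given any oracle and any $X:\Omega\to[-1,1]$ with unknown mean $\mu$, the channel $\rho\mapsto G(\mu)\circ\rho$ can be implemented exactly with $m$ queries.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{lemma}\label{lem:approx}
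The matrix $G$ in Eq.~\eqref{eq:G} satisfies the hypotheses of Lemma~\ref{lem:impl}. For every state $\rho$ and $|x|\le1$, we have $\|(G(x)-G^*(x))\circ\rho\|_1\le3\eta$.
\end{lemma}
\begin{proof}
The matrix $G^*-E$ is the degree-$m$ Taylor polynomial of $G^*$, so it has unit diagonal. The diagonal entries of $\Xi+\Delta$ equal $\eta$. Since $c_{ab}=c_{ba}$, every vector $z$ satisfies
\[
|z^\dagger E(x)z|\le\sum_{a+b>m}c_{ab}|u_a^\top z|\,|u_b^\top z|\le z^\dagger\Xi z .
\]
Thus $\Xi-E\succeq0$. Also $G^*\succeq0$ and $\Delta\succeq0$, so $G\succeq0$.

Next, $(1+\eta)(G-G^*)=-E+(\Xi+\Delta)-\eta G^*$. The identity $(u_au_b^\top)\circ\rho=\operatorname{diag}(u_a)\rho\operatorname{diag}(u_b)$ gives $\|E\circ\rho\|_1\le\eta$. Both $(\Xi+\Delta)\circ\rho$ and $\eta G^*\circ\rho$ are positive semidefinite with trace $\eta$.
\end{proof}

For the lower bounds, a bit that equals $1$ with probability $(1+x)/2$ is given the oracle
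\begin{equation}\label{eq:hard}
U_x=\beta_0\sqrt{\tfrac{1-x}2}\,I+\beta_1\sqrt{\tfrac{1+x}2}\,\big(\ket1\bra0-\ket0\bra1\big).
\end{equation}
The signs $\beta_0,\beta_1$ are independent and uniform. They are drawn once for each oracle and stay fixed across its queries.

\begin{lemma}\label{lem:poly}
After averaging over the signs, the channel of any procedure that makes at most $m$ queries to $U_x$ is a polynomial in $x$ of degree at most $m$.
\end{lemma}
\begin{proof}
Defer all measurements. The channel is a polynomial of total degree at most $2m$ in $\beta_0\sqrt{(1-x)/2}$ and $\beta_1\sqrt{(1+x)/2}$. Averaging removes every monomial with an odd power of either variable.
\end{proof}

\begin{theorem}[Quantum martingale rate]\label{thm:est}
Let $m,T\ge1$. On every stream, Algorithm~\ref{alg:stream} satisfies
\[
\PP\Big[|\hat M-M|\le 4400\,\frac{T^{1/(m+1)}}{m+1}\Big]\ge\frac9{10}.
\]
Conversely, if an estimator with $m$ queries per round satisfies $\PP[|\hat M-M|\le\epsilon]\ge2/3$ on every stream, then
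\[
\epsilon\ge\frac1{15}\,\frac{T^{1/(m+1)}}{m+1}.
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\noindent\textbf{Regret upper bound:} The estimators now give confidence intervals for the gains.

\begin{lemma}\label{lem:gain}
There is an integer $L=\mathcal O(\log^2T)$ with the following property. For every $k$ and $n\le T$, and from any state, the agent can follow $\pi_k$ for $nL$ rounds and output $\hat g_k$ such that $|\hat g_k-g_k|\le w(n)/n$ with probability at least $1-T^{-2}$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:span} and~\ref{as:var}, Algorithm~\ref{alg:elim} has regret
\[
\mathcal R_T=\mathcal O\Big(\big(HK^{1-\alpha_m}T^{\alpha_m}+\nu\sqrt{KT}\big)\log^3T\Big).
\]
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\noindent\textbf{Regret lower bound:} Theorem~\ref{thm:est} does not imply a regret lower bound, because its hard streams do not have bounded bias. Indeed, for $m=2$ the regret exponent $1/4$ is smaller than the estimation exponent $1/3$. We instead follow the distinguishability of the agent's memory under two hypotheses, measured by
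\[
\Phi(\rho^+,\rho^-)=\tr\sqrt{(\rho^+)^2+(\rho^-)^2}.
\]
This quantity also appears in bounds for state discrimination \citep{tyson}. Call a block column $W=\binom{W_+}{W_-}$ \emph{feasible} if $W^\dagger W=\sum_{\sigma=\pm}W_\sigma^\dagger W_\sigma\preceq I$.

\begin{lemma}\label{lem:pot}
For all states $\rho^\pm$ and all feasible $W$,
\[
\sum_\sigma\re\tr(W_\sigma\rho^\sigma)\le\Phi(\rho^+,\rho^-)-\frac14\sum_\sigma\tr\big(\rho^\sigma(I-W^\dagger W)\big).
\]
For some feasible $W$, the left side equals $\Phi(\rho^+,\rho^-)$.
\end{lemma}
\begin{proof}
Let $Z=\binom{\rho^+}{\rho^-}=V|Z|$ be the polar decomposition. Then $V$ is feasible and $\Phi=\tr|Z|$. The left side is $\re\tr(W^\dagger V|Z|)$, which equals $\Phi$ for $W=V$. In general it is at most $\frac12\tr((W^\dagger W+I)|Z|)$, because $W^\dagger V+V^\dagger W\preceq W^\dagger W+I$. Finally, operator monotonicity of the square root gives $|Z|\succeq\rho^\sigma$ for each $\sigma$, and hence $|Z|\succeq\frac12(\rho^++\rho^-)$.
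\end{proof}

Thus a witness $W$ that falls short of being an isometry loses distinguishability. The next lemma says that a polynomial witness must fall short if it responds to the reward mean. The mixture in its statement accounts for the classical reward observation.

\begin{lemma}\label{lem:flat}
Let $v_0,v_1$ be polynomials of degree at most $m$ with values in a Hilbert space and norm at most $1$ on $[-1,1]$. Put $v(x)=\frac{1-x}2v_0(x)+\frac{1+x}2v_1(x)$. Let $\xi$ be uniform on a subinterval of $[-\frac14,\frac14]$ of length $\lambda>0$, and let $\ell=\E[1-\|v(\xi)\|^2]$. Then, for $|\delta|\le\frac14$,
\[
\E\|v(\xi+\delta)-v(\xi)\|\le\frac{74\,m|\delta|}{\lambda}\,\ell^{1/(2m)}.
\]
\end{lemma}
\begin{proof}
See Appendix E.
\end{proof}

To combine the lemmas, we construct random mean rewards with bounded bias such that each mean remains uncertain even when all the others are known.

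\begin{theorem}\label{thm:lower}
Let $m\ge1$ and $T\ge2$. For every agent, the following hold with $K=2$, $H=1$, zero guesses, and an optimal policy among the candidates.
\begin{enumerate}
\item[(i)] There is an MDP with two actions, fewer than $2T$ states, deterministic transitions and Bernoulli rewards on which
\[
\mathcal R_T\ge\frac{c\,T^{1/(2m)}}{m\log^3T}.
\]
\item[(ii)] For each $\nu\in(0,\frac12]$, there is an MDP satisfying Assumptions~\ref{as:span} and~\ref{as:var} on which $\mathcal R_T\ge c\,\nu\sqrt T$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

\begin{corollary}[Regret hierarchy]
Fix $K\ge2$ and $H\ge1$, and let $\mathcal R_m^*(T)$ be the minimax regret for $\nu=0$. Then
\[
\mathcal R^*_1(T)=\tilde\Theta(T^{1/2}),\qquad
\mathcal R^*_2(T)=\tilde\Theta(T^{1/4}),\qquad
\mathcal R^*_3(T)=\tilde\Theta(T^{1/6}).
\]
For a budget $m=m(T)$, we have $\mathcal R^*_m(T)\le(\log T)^{\mathcal O(1)}$ if and only if $m=\Omega(\log T/\log\log T)$.
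\end{corollary}
\begin{proof}
The three rates follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}. If $m\ge b\log T/\log\log T$, then $T^{\alpha_m}\le(\log T)^{1/b}$. Conversely, suppose that $\mathcal R_m^*(T)\le\log^aT$ and $m\le\log T$. Then $c\,T^{1/(2m)}\le\log^{a+4}T$, and taking logarithms gives the claim.
\end{proof}

\begin{remark}
The upper bounds cover the oracle of \citet{ganguly}, whose amplitudes are nonnegative. The lower bounds in Theorem~\ref{thm:est} and Theorem~\ref{thm:lower}(i) use the unknown signs that Definition~\ref{def:oracle} permits. We do not claim them under a promise of nonnegative amplitudes.
\end{remark}

\section{Conclusions}

With $m$ quantum queries per step, the martingale rate $\sqrt T$ becomes $T^{1/(m+1)}/m$. In average-reward RL on large state spaces with $\nu=0$, a few queries per round give polynomial improvements in regret, while the exponential improvement requires order $\log T/\log\log T$ of them. The exact regret exponent for $m\ge4$ remains open, as does the effect of noise in the agent's memory.

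\section*{Impact Statement}
These results concern an idealized query model. They may help in assessing the resources behind proposed quantum speedups, and we foresee no direct societal risk.

\appendix

\section*{Appendix A: Proof of Lemma \ref{lem:impl}}

Let $\tilde U$ apply $U$ and then rotate an extra qubit, conditionally on $\omega$, from $\ket0$ to
\[
\sqrt{(1+X(\omega))/2}\,\ket0+\sqrt{(1-X(\omega))/2}\,\ket1.
\]
Let $Z$ be the Pauli $Z$ operator on that qubit. Define the reflections $O=\tilde U^\dagger Z\tilde U$ and $R=2\ket0\bra0-I$, where $\ket0$ is the initial state of all these registers. Then $\bra0O\ket0=\mu=\cos\vartheta$ for some $\vartheta\in[0,\pi]$. On the span of $\ket0$ and $O\ket0$, the operator $OR$ is a rotation by $\vartheta$. The vectors $e_j=(OR)^j\ket0$, $j\in\mathbb Z$, therefore satisfy
\[
Re_j=e_{-j},\qquad Oe_j=e_{1-j},\qquad \langle e_j,e_{j'}\rangle=\cos((j-j')\vartheta).
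\]
Let $I_n=\{-\lfloor n/2\rfloor,\dots,\lceil n/2\rceil\}$. Put $S_n=O$ for odd $n$ and $S_n=R$ for even $n$. Then $S_ne_j=e_{j^*}$, where $j\mapsto j^*$ reverses $I_n$.

\medskip\noindent\textbf{Preparing polynomial states.} Suppose that vectors $(a_j)_{j\in I_n}$ in $\mathbb C^N$ satisfy
\begin{equation}\label{eq:norm}
\sum_{j,j'}\langle a_j,a_{j'}\rangle\cos((j-j')\vartheta)=1\quad\text{for all }\vartheta.
\end{equation}
We claim that $\sum_ja_j\otimes e_j=C_n\cdots C_1(a\otimes\ket0)$, where
\[
C_l=I\otimes\frac{I+S_l}2+V_l\otimes\frac{I-S_l}2,
\]
for a unit vector $a$ and unitaries $V_l$ that depend only on $(a_j)$.

The case $n=0$ is immediate. For $n\ge1$, let $p$ be the endpoint in $I_n\setminus I_{n-1}$. The coefficient of $\cos(n\vartheta)$ in Eq.~\eqref{eq:norm} gives $\re\langle a_p,a_{p^*}\rangle=0$. Hence $a_p-a_{p^*}$ and $a_p+a_{p^*}$ have the same norm, and we can choose $V_n$ with $V_n^\dagger(a_p-a_{p^*})=-(a_p+a_{p^*})$. Applying $C_n^\dagger$ replaces each $a_j$ by
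\[
\tfrac12(a_j+a_{j^*})+\tfrac12V_n^\dagger(a_j-a_{j^*}),
\]
which vanishes at $j=p$. The new family is supported on $I_{n-1}$. It satisfies Eq.~\eqref{eq:norm}, because $C_n$ is unitary and every $\vartheta\in[0,\pi]$ arises from some oracle and function. The claim follows by induction.

\medskip\noindent\textbf{Implementing the channel.} Apply Lemma~\ref{lem:fr} to $G(\cos\vartheta)^\top$, and multiply the factor by $z^{-\lfloor m/2\rfloor}$. Its columns $A_k(z)=\sum_{j\in I_m}a_{k,j}z^j$ satisfy $\langle A_l(e^{i\vartheta}),A_k(e^{i\vartheta})\rangle=G_{kl}(\cos\vartheta)$. Averaging over $\pm\vartheta$ shows that the vectors $\Psi_k=\sum_ja_{k,j}\otimes e_j$ satisfy
\[
\langle\Psi_l,\Psi_k\rangle=G_{kl}(\mu).
\]
In particular, Eq.~\eqref{eq:norm} holds for each $k$. Prepare $\Psi_k$ conditionally on the memory being $\ket k$, and discard it. This multiplies $\rho_{kl}$ by $G_{kl}(\mu)$.

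For even $l$, the gate $C_l$ needs no query. For odd $l$, it consists of $\tilde U$, a known gate controlled by the memory, and $\tilde U^\dagger$. This gives $m$ queries when $m$ is even. When $m$ is odd, the last $\tilde U^\dagger$ acts only on discarded registers and can be omitted, which again leaves $m$ queries. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:est}}

Write $n=m+1\ge2$.

\medskip\noindent\textbf{Upper bound.} Put $q=2e\theta/n\le0.055\,T^{-1/n}$. Since $j!\ge(j/e)^j$,
\[
\eta=\sum_{j\ge n}\frac{(2\theta)^j}{j!}\le\frac{q^n}{1-q}\le\frac1{300\,T}.
\]
Channels contract the trace norm. By Lemma~\ref{lem:approx}, the final memory is therefore within $3\eta T\le1/100$ of the state produced by the ideal updates. That state is the one in Lemma~\ref{lem:pe}, with $\varphi=\theta M/(2\pi)$. Since $|\varphi|+7<N/2$, we have $|\hat M-M|\le14\pi/\theta\le4400\,T^{1/n}/n$ with probability at least $11/12-1/100>9/10$.

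\medskip\noindent\textbf{Lower bound.} Use the oracles $U_{x_t}$ of Eq.~\eqref{eq:hard}, with independent signs, and $X_t(b)=2b-1$. Then $\mu_t=x_t$. Fix $\theta>0$ with $\theta\epsilon\le1/2$, and define
\[
F(x_1,\dots,x_T)=\E\,e^{i\theta(\hat M-\sum_tx_t)}.
\]
The assumed accuracy gives
\begin{equation}\label{eq:reF}
1\ge\re F\ge\tfrac23\cos\tfrac12-\tfrac13\ge\tfrac14\quad\text{on }[-1,1]^T.
\end{equation}
By Lemma~\ref{lem:poly}, $e^{i\theta\sum_tx_t}F$ is a polynomial of degree less than $n$ in each variable.

Let $p$ be the probability measure with mass $2^{-n}\binom nj$ at $x^{(j)}=-1+2j/n$, for $0\le j\le n$. Define $\chi(x^{(j)})=c_\theta(-1)^je^{i\theta x^{(j)}}$, choosing $|c_\theta|=1$ so that $\tau=\int\chi\,dp$ is real and nonnegative. The binomial theorem gives
\[
\tau=|\sin(\theta/n)|^n.
\]
An $n$-th finite difference annihilates polynomials of degree less than $n$. Hence, for every $t$ and all values of the other coordinates,
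\begin{equation}\label{eq:annih}
\int F(x)\,\chi(x_t)\,dp(x_t)=0.
\end{equation}
For $z\in\mathbb C$, set
\[
\Psi(z)=\int F(x)\prod_{t=1}^T\Big(1+\tfrac12z\,\overline{\chi(x_t)}+\tfrac12\bar z\,\chi(x_t)\Big)\,dp^{\otimes T}(x).
\]
By Eq.~\eqref{eq:annih}, every term of the expansion that contains $\bar z$ integrates to zero. Thus $\Psi$ is a polynomial in $z$, and $\re\Psi$ is harmonic.

For $|z|\le1$, the product is real and nonnegative, with integral $(1+\tau\re z)^T$. By Eq.~\eqref{eq:reF}, $\re\Psi$ is positive in the open unit disc. Harnack's inequality gives
\[
\tfrac14(1+\tau/2)^T\le\re\Psi(\tfrac12)\le3\re\Psi(0)\le3.
\]
Therefore $T\tau\le22$.

If $\epsilon\le1/(\pi n)$, we may take $\theta=\pi n/2$. Then $\tau=1$, so $\chi\equiv1$, and Eq.~\eqref{eq:annih} contradicts Eq.~\eqref{eq:reF}. Hence $\epsilon>1/(\pi n)$. Take $\theta=1/(2\epsilon)$ and use $\sin u\ge2u/\pi$ on $[0,\pi/2]$. We obtain $(\pi n\epsilon)^{-n}\le22/T$, and so
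\[
\epsilon\ge\frac{T^{1/n}}{\pi\sqrt{22}\,n}\ge\frac{T^{1/n}}{15n}.
\]
This proves the theorem. \qed

\section*{Appendix C: Proof of Lemma \ref{lem:gain}}

The procedure makes consecutive trials while following $\pi_k$, and pads its length to $nL$ rounds. The trajectory does not depend on the quantum memory. Every bound for a trial holds conditionally on the past.

\medskip\noindent\textbf{Exponent $1/(m+1)$.} Run $\texttt{QStream}(n,m)$. By Theorem~\ref{thm:est}, Eq.~\eqref{eq:decomp} and Chebyshev's inequality,
\[
|\hat M-n\gamma|\le Cn^{1/(m+1)}+1+\frac{3\nu\sqrt n}{2H}
\]
with probability at least $9/10-1/9>3/4$. Output the median of $2H\hat M/n$ over $\mathcal O(\log T)$ trials. Azuma's inequality, applied to the success indicators, gives the required confidence.

By Eq.~\eqref{eq:alpha}, it remains to attain the exponent $1/(2m)$ for $m\in\{2,3\}$. For $m=4$ we use only three queries.

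\medskip\noindent\textbf{One round.} By Lemma~\ref{lem:impl}, the entry $\rho_{10}$ of a memory qubit can be multiplied by $F(\mu_t)$ for any polynomial $F$ of degree at most $m$ with $|F|\le1$ on $[-1,1]$. Let $\theta_t$ be a small real number, put $u=\theta_tx$, and let $Y_t=X_t(\omega_t)$ be the classical observation. Define
\[
F_t(x)=\begin{cases}
1+iu-\frac12u^2,&m=2,\\[2pt]
1+iu-\frac12u^2-\frac i8u^3-\frac i{24}\theta_tY_tu^2(1+iu),&m=3.
\end{cases}
\]
For $m=2$, we have $\log F_t=iu+iu^3/6+\mathcal O(u^4)$. For $m=3$, the polynomial $f(u)=1+iu-u^2/2-iu^3/8$ satisfies $|f(u)|^2=1+u^6/64$ and $f(-u)=\overline{f(u)}$. Hence, for some real $c_5$,
\[
\log f(u)=iu+\tfrac i{24}u^3+ic_5u^5+\mathcal O(u^6),\qquad
\frac{1+iu}{f(u)}=1+\tfrac12u^2+\mathcal O(|u|^3).
\]
In both cases, uniformly in $|x|\le1$,
\[
F_t(x)=\exp\Big(i\big[\theta_tx+\theta_t^mD_t(x)+\theta_t^{2m-1}B_t(x)\big]\Big)+\mathcal O(\theta_t^{2m}).
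\]
For $m=2$, we have $D_t=0$ and $B_t=x^3/6$. For $m=3$, we have $D_t=x^2(x-Y_t)/24$ and $B_t=c_5x^5-Y_tx^4/48$. These functions are real, bounded, and do not depend on $\theta_t$. Moreover, $D_t(\mu_t)$ is a martingale difference. Dividing $F_t$ by $1+C\theta_t^{2m}$ makes it bounded by $1$ and preserves the expansion. We use this normalized polynomial.

\medskip\noindent\textbf{One trial.} Let $Q=2^{2m-1}+1$, $n_1=\lceil n^{1/m}\rceil$ and $n_2=\lceil n^{1-1/m}\rceil$. A trial has $n_1$ groups, each made of $Q$ blocks of $n_2$ rounds, so its length is $\Theta(n)$. Fix
\[
0<\theta\le\theta_{\max}=\frac{c_0}{n^{1/(2m)}+\nu\sqrt n/H},
\]
where $c_0$ is a small universal constant. Choose one block in each group, independently and uniformly. Set $\theta_t=-2\theta$ on the chosen blocks and $\theta_t=\theta$ elsewhere. Then $\E\theta_t^{2m-1}=0$, while $\Theta_0=\sum_t\theta_t=(Q-3)n_1n_2\theta$ is deterministic.

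Start the qubit in $(\ket0+\ket1)/\sqrt2$. At the end, $2\rho_{10}=\prod_tF_t(\mu_t)$. By Eq.~\eqref{eq:decomp}, this product is within $\mathcal O(n\theta^{2m})=\mathcal O(c_0)$ of $e^{i(\gamma\Theta_0+Z_1+Z_2+Z_3+Z_4)}$, with the following error terms.
\begin{enumerate}
\item $Z_1=\sum_t\theta_t\zeta_t$ is a martingale sum given the chosen blocks, so $\E Z_1^2=\mathcal O(n\theta^2\nu^2/H^2)$.
\item $Z_2=\sum_t\theta_t^mD_t(\mu_t)$ likewise has $\E Z_2^2=\mathcal O(n\theta^{2m})$.
\item $Z_3=\sum_t\theta_t(y_t-y_{t+1})$. Given the trajectory, its mean telescopes and has absolute value at most $\theta$. The groups are independent, and $|\sum_t(y_t-y_{t+1})|\le1$ on each block. Hence $\E Z_3^2=\mathcal O(n_1\theta^2)$.
\item $Z_4=\sum_t\theta_t^{2m-1}B_t(\mu_t)$. Given the trajectory, it is a sum of $n_1$ independent centered terms, so $\E Z_4^2=\mathcal O(n_1n_2^2\theta^{4m-2})$.
\end{enumerate}
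Each of these second moments is $\mathcal O(c_0^2)$. For small $c_0$, we conclude that $|\E[2\rho_{10}]-e^{i\gamma\Theta_0}|\le1/10$.

\medskip\noindent\textbf{Readout.} We finish as in robust phase estimation \citep{kimmel}. Measure the Pauli $X$ and $Y$ operators in $\mathcal O(\log T)$ trials each. By Azuma's inequality, this estimates $e^{i\gamma\Theta_0}$ within $1/4$, and hence $\gamma\Theta_0$ modulo $2\pi$ within $1/3$, except with probability $T^{-C}$ for a constant $C$ of our choice.

Do this for $\theta=2^{-j}\theta_{\max}$, starting with the least $j\ge0$ for which $\Theta_0\le1$ and decreasing $j$ to $0$. There are $\mathcal O(\log T)$ scales. The first phase is unambiguous, because $0\le\gamma\le1/2$. Each estimate locates the next phase within $2/3$, and so removes its ambiguity modulo $2\pi$. The final error in $g_k=2H\gamma$ is $\mathcal O(H/(n\theta_{\max}))\le w(n)/n$. \qed

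\section*{Appendix D: Proof of Theorem \ref{thm:upper}}

Call one use of Lemma~\ref{lem:gain} an evaluation. There are at most $T$ evaluations, so all completed ones are accurate except with probability $1/T$. On this event a best candidate is never removed. Every candidate active in epoch $e\ge1$ then satisfies
\[
g^*-g_k\le\frac{4w(2^{e-1})}{2^{e-1}}\le\frac{8w(2^e)}{2^e}.
\]
The last bound also holds for $e=0$, as $w(1)\ge H\ge1$.

The length of an evaluation is determined when it starts. By telescoping Assumption~\ref{as:span}, its expected reward is at least $g_k$ times its length, minus $H$. Let $N_e\le K$ be the number of evaluations started in epoch $e$. Then
\[
\mathcal R_T\le1+\E\sum_eN_e\big(8Lw(2^e)+H\big).
\]
We have $N_e2^e\le2T$. This is clear for $e=0$. For $e\ge1$ it holds because each of these candidates completed an evaluation in the previous epoch. Hence
\[
N_ew(2^e)=\mathcal O\big(HK^{1-\alpha_m}T^{\alpha_m}+\nu\sqrt{KT}\big).
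\]
There are $\mathcal O(\log T)$ epochs and $L=\mathcal O(\log^2T)$, which gives the bound. \qed

\section*{Appendix E: Proof of Lemma \ref{lem:flat}}

Write $p_0(x)=(1-x)/2$ and $p_1(x)=(1+x)/2$. Then
\[
1-\|v\|^2=\sum_{b=0}^1p_b(1-\|v_b\|^2)+p_0p_1\|v_1-v_0\|^2.
\]
On $[-\frac14,\frac14]$ we have $p_b\ge1/3$ and $p_0p_1\ge1/5$. Therefore
\begin{equation}\label{eq:split}
\E[1-\|v_b(\xi)\|^2]\le3\ell,\qquad \E\|v_1(\xi)-v_0(\xi)\|^2\le5\ell.
\end{equation}

Fix $b$, and let $x_0$ be the midpoint of the interval. The real polynomial $q=1-\|v_b\|^2$ has degree at most $2m$ and is nonnegative on the interval. Expand it in Legendre polynomials, $q(x)=\sum_{j\le2m}q_jL_j(2(x-x_0)/\lambda)$. Since $|L_j|\le1$ on $[-1,1]$, we have $|q_j|\le3\ell(2j+1)$. Also $|L_j(z)|\le(2|z|)^j$ for real $|z|\ge1$. Thus, for $R\ge\lambda/2$ and $|x-x_0|\le R$,
\[
|q(x)|\le3\ell(2m+1)^2(4R/\lambda)^{2m}\le\ell\,(24R/\lambda)^{2m}.
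\]
Take $R=\lambda\ell^{-1/(2m)}/24$. If $\ell=0$, let $R\to\infty$ in what follows.

Bernstein's inequality states that a real polynomial of degree at most $m$, bounded by $A$ on $[x_0-R,x_0+R]$, has derivative at most $mA/\sqrt{R^2-(x-x_0)^2}$ in absolute value at interior points $x$. It extends to vector-valued polynomials by taking real linear functionals. If $R\ge2$, apply it on $[x_0-R,x_0+R]$, where $\|v_b\|^2\le2$. If $R<2$, apply it on $[-1,1]$, where $\|v_b\|\le1$. In both cases,
\[
\|v_b'(x)\|\le\frac{3m}R=\frac{72\,m\,\ell^{1/(2m)}}\lambda\qquad\text{for }|x|\le\tfrac12.
\]
Finally,
\[
v(\xi+\delta)-v(\xi)=\sum_bp_b(\xi+\delta)\big(v_b(\xi+\delta)-v_b(\xi)\big)+\frac\delta2\big(v_1(\xi)-v_0(\xi)\big).
\]
The derivative bound controls the sum. By Eq.~\eqref{eq:split}, the last term has expected norm at most $|\delta|\sqrt{5\ell}/2\le2|\delta|\ell^{1/(2m)}/\lambda$. \qed

\section*{Appendix F: Proof of Theorem \ref{thm:lower}}

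\textbf{The hard MDPs for part (i).} Let $S=2^J$ with $T\le S<2T$. The states $1,\dots,S$ form a cycle, and both actions $a=\pm1$ move to the next state. The agent starts at state $1$, so $s_t=t$ for $t\le T$. For a uniform sign $\sigma$ and a number $\epsilon\le1/4$ chosen below, the reward at $(s,a)$ is Bernoulli with mean
\[
\tfrac12(1+\xi_s+a\sigma\epsilon).
\]
Its oracle is that of Eq.~\eqref{eq:hard} with $x=\xi_s+a\sigma\epsilon$ and independent signs, tensored with a known unitary that prepares the next state. The candidates are the two constant policies. The policy $a\equiv\sigma$ is optimal.

To define $\xi$, consider the $S-1$ dyadic subintervals $I$ of $[0,S]$ of length at least $2$. Let $\Lambda_I$ be the tent function supported on $I$, with value $1$ at its midpoint. Let $z_0$ and the $z_I$ be independent and uniform on $[-\kappa,\kappa]$, where $\kappa=1/(8(J+1))$. Put
\[
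f(s)=z_0\frac sS+\sum_Iz_I\Lambda_I(s),\qquad \xi_s=f(s)-f(s-1).
\]
At most $J$ tents are nonzero at any point, so $|f|\le1/8$ and $|\xi_s|\le1/4$. The constant policy $a$ has gain $\frac12(1+z_0/S+a\sigma\epsilon)$ and bias
\[
h(s)=\tfrac12-\tfrac12\sum_Iz_I\Lambda_I(s-1)\in[0,1].
\]
Thus both assumptions hold with $H=1$ and $\nu=0$.

\medskip\noindent\textbf{Each $\xi_t$ stays uncertain given the others.} This is a quantitative form of tolerance, in the spirit of \citet{ghosh}. The map $z\mapsto\xi$ is a linear bijection. Indeed, $f(0)=0$, $z_0=f(S)$, and $z_I$ is the value of $f$ at the midpoint of $I$ minus its average at the endpoints. So $\xi$ is uniform on a polytope. Given all its other coordinates, $\xi_t$ is uniform on an interval of some length $\lambda_t$. We claim that
\begin{equation}\label{eq:tol}
\PP[\lambda_t\le u]\le(Bu)^2\quad\text{for all }u>0,\qquad B=\frac{J+1}{2\kappa}=4(J+1)^2.
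\end{equation}
Increasing $\xi_t$ alone adds a step function to $f$. This moves $z_0$ at speed $1$, moves $z_I$ at speed $1/2$ for the $J$ intervals containing $[t-1,t]$, and fixes the other coefficients. If $\lambda_t\le u$, then some moving coefficient is within $u$ of the endpoint $\pm\kappa$ that it approaches when $\xi_t$ increases. The same is true when $\xi_t$ decreases. For $u<\kappa$, these are two different coefficients. Independence and a union bound then give Eq.~\eqref{eq:tol}. For $u\ge\kappa$, we have $Bu\ge1$ and there is nothing to prove.

\medskip\noindent\textbf{The potential.} Let $\rho_t^\sigma$ be the agent's entire state just after it chooses $a_t$, given $\xi$ and $\sigma$, averaged over the oracle signs and the rewards. It depends on $\xi$ only through $\xi_{<t}$. Since $a_t$ is classical, we can write
\[
\rho_t^\sigma=\bigoplus_{a=\pm1}q_a^\sigma\rho_{t,a}^\sigma,
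\]
with probabilities $q_a^\sigma$ and normalized states $\rho_{t,a}^\sigma$. Define
\[
\bar\rho_t^\sigma=\E[\rho_t^\sigma\mid\xi_{\ge t}],\qquad
\Phi_t=\E\,\Phi(\bar\rho_t^+,\bar\rho_t^-).
\]
The two initial states coincide, so $\Phi_1=\sqrt2$.

Fix $t<T$. By Lemma~\ref{lem:poly}, the channel that follows action $a$, up to and including the choice of $a_{t+1}$, has the form
\[
\mathcal E_a(x)=\tfrac{1-x}2\mathcal E_{a,0}(x)+\tfrac{1+x}2\mathcal E_{a,1}(x),
\]
evaluated at $x=\xi_t+a\sigma\epsilon$. Here $\mathcal E_{a,b}$ is the channel used after observing reward $b$. It is a polynomial of degree at most $m$, and a valid channel for every $x\in[-1,1]$.

Let $V$ be the feasible column from Lemma~\ref{lem:pot} that attains $\Phi(\bar\rho_{t+1}^+,\bar\rho_{t+1}^-)$. It depends only on $\xi_{>t}$. Let $W_a(x)$ be the column with blocks $W_a(x)_\sigma=\mathcal E_a(x)^*(V_\sigma)$, where $*$ denotes the adjoint channel. Define $W_{a,b}(x)$ from $\mathcal E_{a,b}(x)$ in the same way. These columns are feasible, by the Schwarz inequality $\mathcal E^*(A)^\dagger\mathcal E^*(A)\preceq\mathcal E^*(A^\dagger A)$. We have
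\begin{equation}\label{eq:next}
\Phi_{t+1}=\E\sum_{\sigma,a}q_a^\sigma\re\tr\big(W_a(\xi_t+a\sigma\epsilon)_\sigma\,\rho_{t,a}^\sigma\big).
\end{equation}
Put $v_a^\sigma(x)=W_a(x)(\rho_{t,a}^\sigma)^{1/2}$. With the Hilbert--Schmidt norm, it has the form required by Lemma~\ref{lem:flat}, with components $W_{a,b}(x)(\rho_{t,a}^\sigma)^{1/2}$.

Replace $\xi_t+a\sigma\epsilon$ by $\xi_t$ in Eq.~\eqref{eq:next}. By Cauchy--Schwarz, each trace changes by at most $\|v_a^\sigma(\xi_t+a\sigma\epsilon)-v_a^\sigma(\xi_t)\|$. After the replacement, the column with blocks $\bigoplus_aW_a(\xi_t)_\sigma$ is feasible and depends only on $\xi_{\ge t}$. We may therefore condition on $\xi_{\ge t}$ and apply Lemma~\ref{lem:pot} to $\bar\rho_t^\pm$. This gives
\[
\Phi_{t+1}-\Phi_t\le\E\sum_{\sigma,a}q_a^\sigma\Big[\|v_a^\sigma(\xi_t+a\sigma\epsilon)-v_a^\sigma(\xi_t)\|-\tfrac14\big(1-\|v_a^\sigma(\xi_t)\|^2\big)\Big].
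\]

Now condition on all coordinates of $\xi$ except $\xi_t$. This fixes the weights $q_a^\sigma$ and the polynomials $v_a^\sigma$. By Lemma~\ref{lem:flat}, each bracket has conditional mean at most $A\ell^{1/(2m)}-\ell/4$ for some $\ell\ge0$, where $A=74m\epsilon/\lambda_t$. Set
\[
p=\frac{2m}{2m-1}\in(1,2].
\]
The last expression is positive only if $\ell<(4A)^p$, so it is at most $(4A)^p/4$. Each bracket is also at most $2$, and the weights sum to $2$. Hence
\[
\Phi_{t+1}-\Phi_t\le4\,\E\min\big\{1,(300m\epsilon/\lambda_t)^p\big\}.
\]
Put $\tau=(300mB\epsilon)^p$. Since $p\le2$, Eq.~\eqref{eq:tol} gives $\PP[(300m\epsilon/\lambda_t)^p>u]\le\min\{1,\tau/u\}$. Integrating over $u\in(0,1)$, we obtain, for $\tau\le1$,
\[
\Phi_{t+1}-\Phi_t\le4\tau\big(1+\log(1/\tau)\big).
\]
Choose $\epsilon$ so that $\tau=c_1/(T\log(2T))$, with $c_1$ a sufficiently small universal constant. Then $\epsilon\le1/4$, and $\Phi_t\le\sqrt2+1/10$ for all $t\le T$.

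\medskip\noindent\textbf{From the potential to regret.} Let $W_\sigma$ equal $2I/\sqrt5$ on the block $a_t=\sigma$ and $I/\sqrt5$ on the other block. This column is feasible, so Lemma~\ref{lem:pot} gives
\[
\frac{2+2\,\PP[a_t=\sigma]}{\sqrt5}\le\Phi_t\le\sqrt2+\frac1{10}.
\]
Thus $\PP[a_t\ne\sigma]\ge1/4$. Since $\E\xi_t=\E z_0=0$, the regret averaged over the instances is
\[
\epsilon\sum_{t=1}^T\PP[a_t\ne\sigma]\ge\frac{\epsilon T}4=\frac{T\tau^{1/p}}{1200\,mB}\ge\frac{c\,T^{1/(2m)}}{m\log^3T}.
\]
Some fixed choice of $\xi$, $\sigma$ and the oracle signs has at least this regret. This proves (i).

\medskip\noindent\textbf{Part (ii).} Take a cycle of decision states $d_1,\dots,d_T$, each with reward $1/2$, and start at $d_1$. Action $a=\pm1$ at $d_j$ leads to a uniformly random leaf in a set of $D=16\lceil\sqrt T\rceil$ leaves reserved for $(j,a)$. Under either action, such a leaf pays a fixed reward $\frac12\pm\nu$ and leads to the next decision state. For a uniform sign $\sigma$, exactly $D/2+a\sigma$ of these leaves pay the higher reward. Their positions are uniform, and independent across $(j,a)$ given $\sigma$.

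The constant policy $a$ has gain $g_a=\frac12+a\sigma\nu/D$. Up to an additive constant, its bias is $0$ at decision states and $r-g_a$ at a leaf with reward $r$. So both assumptions hold, and $a\equiv\sigma$ is optimal.

Give each decision state a known oracle, and each leaf an oracle determined by its reward and successor. The queries then reveal nothing beyond the classical observations. The agent faces a classical two-armed Bernoulli bandit with means $\frac12+a\sigma/D$ for $\lfloor T/2\rfloor$ pulls. Each pull contributes at most $20/D^2$ to the relative entropy between the two hypotheses, so the total is less than $1/20$. By Pinsker's inequality, each pull is wrong with probability at least $1/4$. A wrong pull loses $4\nu/D$, and an unpaired last round contributes $g^*-\frac12\ge0$. The average regret is therefore at least $\lfloor T/2\rfloor\nu/D\ge c\,\nu\sqrt T$. \qed

\end{document}
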